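# When Does Fine-Grained Guidance Repair a Wrong Note? The Exact Outputs of Projected Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to impose a hard constraint on a diffusion model is to project its clean prediction onto the constraint set at every step. The output then obeys the constraint, but it may no longer be valid data. We determine exactly what such samplers can output. For every finitely supported data distribution and every closed convex constraint, the stochastic sampler converges almost surely to a local minimizer, over the constraint set, of the distance to the data support. Every local minimizer has positive probability. No genericity assumption is needed, and the theorem extends to all proximal edits of the prediction.

For binary data such as piano rolls, this gives a sharp combinatorial threshold for validity. Inpainting returns a valid sample for every feasible mask if and only if the support is a delta-matroid. For deterministic inpainting, and for the clipping rule of Fine-Grained Guidance, the same guarantee requires the support to be a subcube. Moving the clipping level past the threshold restores validity for every support.

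## 1. Introduction

Diffusion models are often controlled by editing their prediction of the clean sample. Zhu et al. (2025) bring this idea to symbolic music with *Fine-Grained Guidance* (FGG), which clips the predicted value of each out-of-key note at the rounding threshold 1/2. Forbidden notes then never appear. They also observe that the model can put a suitable note in the place of a forbidden one, and that it can produce modes absent from its training data.

Such replacement is the reason to guide during sampling, since deleting wrong notes afterwards already enforces the key. It is not explained by their analysis, whose proof assumes that all data satisfy the constraint. In that case the projection never changes the exact denoiser.

We study the case in which the constraint does act. When does the model repair the rest of the piece, and what does it produce otherwise? Our results are as follows.

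- **Outputs:** The possible outputs are exactly the local minimizers of the distance to the data support over the constraint set (Theorem 1).
- **Repair:** Validity has a sharp threshold in the clipping level, given by an exchange property of the support (Theorem 2). At the inpainting level, this property is the delta-matroid axiom (Corollary 3).
- **Robustness and speed:** The delta-matroid guarantee passes to networks with small training loss. Above the threshold, repair is exponentially fast, and a large margin recovers the conditional distribution (Propositions 4 and 5).
- **Role of noise:** The characterization holds for any positive amount of sampling noise and fails for the deterministic sampler (Proposition 6).

### 1.1. Related Work

**Symbolic Music Generation.** The sampler and the repair question come from Zhu et al. (2025). Zhou (2026) also analyzes denoiser projection, for a convex set that contains the data.

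**Image Inpainting.** Overwriting the known entries of the prediction is the inpainting case of DDNM (Wang et al., 2023). Replacement methods do not sample the exact conditional law (Trippe et al., 2023). Recovery guarantees exist for linear and Gaussian models (Rout et al., 2023; Narasimhan et al., 2024), and Aghapour et al. (2026) give information-theoretic error bounds under linear constraints. We know of no earlier necessary and sufficient condition for validity.

**Controlled Diffusion Models.** The view of denoising as approximate projection appears in Permenter and Yuan (2024). Zhang et al. (2026) use it to analyze deterministic gradient guidance on linear, convex and smooth supports. Moitra et al. (2026) show that linear tilts can be sampled by shifting the denoiser's input. On binary data, an infinite tilt gives exact conditioning, and Proposition 5(b) is a related statement for edits of the output.

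**Stochastic Approximation.** Our convergence proof follows the usual pattern of energy decay followed by escape from unstable points. Existing escape theorems treat smooth dynamics (Pemantle, 1990) or generic Clarke regular objectives (Davis et al., 2021). Our limiting drift is discontinuous, and the decisive points are exact ties that attract from one side. The closest precedent is the study of one-dimensional urn touchpoints by Pemantle (1991). We also use the Itô calculus of stochastic localization (see Montanari, 2023). Delta-matroids are due to Bouchet (1987).

## 2. Background: Diffusion Sampling for Piano Rolls

**Data Representation.** Let $p$ be a distribution with finite support $\mathcal S\subset\mathbb R^n$. We call the elements of $\mathcal S$ *valid*. For piano rolls, $n$ is the number of time–pitch positions. We rescale them so that $\mathcal S\subseteq\{-1,1\}^n$, with $+1$ for a sounding note. The rounding threshold is then $0$.

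**Formulation of the Sampler.** We use the signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$ as time, so sampling runs from $0$ to $\infty$. After division by $\sqrt{\bar\alpha}$, noisy data have the form $X+\xi/\sqrt t$, where $X\sim p$ and $\xi\sim\mathcal N(0,I)$. The posterior and the exact denoiser are

$$\mu_{t,z}(x)\propto p(x)e^{-t|z-x|^2/2},\qquad m_t(z)=\sum_x x\,\mu_{t,z}(x).$$

Let $k_t$ be the prediction supplied to the DDIM update (Song et al., 2021). With noise parameter $\eta\in[0,1]$, its continuous-time form is

$$dZ_t=\frac{\rho}{t}(k_t-Z_t)\,dt+\frac{\eta}{t}\,dB_t,\qquad \rho=\frac{1+\eta^2}{2}.\tag{1}$$

Here $\eta=1$ is DDPM and $\eta=0$ is deterministic DDIM. Starting from pure noise means that

$$Z_t=\bar Z_t+N_t,\qquad \bar Z_t=\rho t^{-\rho}\int_0^t s^{\rho-1}k_s\,ds,\tag{2}$$

where $N_t=\eta t^{-\rho}\int_0^t s^{\rho-1}dB_s$ if $\eta>0$, and $N_t=\xi/\sqrt t$ if $\eta=0$.

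Thus $\bar Z_t$ is an average of past predictions, and $N_t\sim\mathcal N(0,I/t)$ tends to zero almost surely. The unguided sampler uses $k_t=m_t(Z_t)$, and then $Z_t$ has the law of $X+\xi/\sqrt t$.

## 3. Methodology: Fine-Grained Guidance with a Margin

### 3.1. The Outputs of the Guided Sampler

**Preliminaries.** Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. The guided sampler uses

$$k_t=\Pi(m_t(Z_t)),\qquad \Pi(x)=\arg\min_z\Big\{\tfrac12|z-x|^2+\psi(z)\Big\}.\tag{3}$$

If $\psi$ is zero on a closed convex set $K$ and infinite elsewhere, then $\Pi$ is the projection onto $K$. The form (3) also covers a gradient step $x-\nabla\ell(x)$ on a convex loss with 1-Lipschitz gradient (Moreau, 1965). The equation for $t^\rho Z_t$ has a uniformly Lipschitz drift, so the sampler is well defined.

**Theorem 1 (Exact output set).** *Let $0<\eta\le1$, and let $\mathcal L$ be the set of local minimizers of*

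$$\tfrac12\operatorname{dist}(z,\mathcal S)^2+\psi(z)$$

*on the domain of $\psi$. Then $\mathcal L$ is finite. Almost surely, $Z_t$ and $k_t$ converge to the same point of $\mathcal L$. Every point of $\mathcal L$ is the limit with positive probability.*

The proof is in Appendix A.2. In particular, the set of possible outputs depends neither on the probabilities of the valid points nor on the value of $\eta>0$.

The theorem has a finite test. Write $T(z)$ for the set of points of $\mathcal S$ nearest to $z$. Then

$$z\in\mathcal L\quad\Longleftrightarrow\quad \Pi(x)=z\ \text{ for every }x\in T(z).\tag{4}$$

Indeed, near $z$ the objective is the minimum of the strictly convex functions $\frac12|\cdot-x|^2+\psi$ over $x\in T(z)$. These functions agree at $z$. Their minimum has a local minimum there exactly when each of them does.

### 3.2. When Wrong Notes Are Repaired

Now let $\mathcal S\subseteq\{-1,1\}^n$. A *constraint* $(F,a)$ prescribes values $a\in\{-1,1\}^F$ on a set $F$ of entries. The remaining entries form the *free* set $U$. The constraint is *feasible* if some valid piece satisfies it. A key signature is a *forbidding* constraint, with $a\equiv-1$.

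Guidance with **margin** $\lambda\ge0$ projects onto

$$K_\lambda=\{z:\ a_iz_i\ge\lambda\text{ for all }i\in F\}.$$

The choice $\lambda=0$ is FGG. The choice $\lambda=1$ overwrites the constrained entries of the prediction, and we call it *inpainting*. Larger margins overshoot the prescribed values. All choices have the same cost per step.

If the limit is $z$, the output roll has entries $a$ on $F$ and $z_U$ on $U$. We say that the sampler **repairs** the constraint if this roll is valid almost surely.

A family $\mathcal F$ of feasible constraints is *hereditary* if it is closed under dropping entries from a constraint. Examples are all feasible constraints, and all feasible forbidding constraints.

**Definition.** The *exchange number* $\kappa=\kappa(\mathcal S,\mathcal F)$ is the smallest nonnegative integer with the following property. Whenever $x\in\mathcal S$ violates exactly one entry of a constraint in $\mathcal F$, some valid piece satisfies that constraint and differs from $x$ in at most $\kappa$ free entries.

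**Theorem 2 (Sharp repair threshold).** *Let $0<\eta\le1$ and let $\mathcal F$ be hereditary. Guidance with margin $\lambda$ repairs every constraint in $\mathcal F$ if and only if $\lambda\ge\kappa$.*

Identify a roll with its set of sounding notes. The support is a *delta-matroid* if, for all $x,w\in\mathcal S$ and $i\in x\triangle w$, there is $j\in x\triangle w$, possibly equal to $i$, with $x\triangle\{i,j\}\in\mathcal S$.

**Corollary 3.** *Let $0<\eta\le1$.*

*(a) Inpainting repairs every feasible constraint if and only if $\mathcal S$ is a delta-matroid.*

*(b) If all valid pieces have the same number of notes, inpainting repairs every feasible forbidding constraint if and only if $\mathcal S$ is the set of bases of a matroid.*

*(c) FGG repairs every constraint in a hereditary family if and only if overwriting the constrained entries after unguided sampling does. For the family of all feasible constraints, this means that $\mathcal S$ is a subcube.*

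*(d) Suppose that $\mathcal S$ is a delta-matroid and $\lambda\ge1$. For any constraint, feasible or not, the output almost surely minimizes the Hamming distance to $\mathcal S$ among all rolls that satisfy it.*

Both results are proved in Appendix A.3. Part (c) is consistent with the replacements observed by Zhu et al., since FGG can replace a note with positive probability. It shows that the worst-case guarantee is no better than deletion. Part (d) addresses modes that never occur in the data.

### 3.3. Learned Denoisers, Speed and Frequencies

For a bounded measurable denoiser $\hat m$, define its excess training loss by

$$\varepsilon(\hat m)=\int_0^\infty\mathbb E\,\big|(\hat m_t-m_t)(X+\xi/\sqrt t)\big|^2\,dt.$$

This loss is measured on unguided data only.

**Proposition 4.** *Let $0<\eta\le1$, let $\Pi$ be a projection, and suppose that $\mathcal L\subseteq\mathcal S$. For each $\zeta>0$ there is $\varepsilon_0>0$ such that, whenever $\varepsilon(\hat m)\le\varepsilon_0$, the guided path laws for $\hat m$ and $m$ are within $\zeta$ in total variation.*

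*In particular, vanishing excess loss guarantees vanishing inpainting failure on all feasible constraints if and only if $\mathcal S$ is a delta-matroid.*

For a feasible constraint, let $b_t=\mu_{t,Z_t}(x_F\ne a)$ be the posterior mass of the violating pieces. For DDPM, $\mathbb E b_t$ is the probability of a violation if guidance is switched off at time $t$.

**Proposition 5.** *(a) Suppose that $(F,a)$ belongs to a hereditary family with exchange number $\kappa$, and that $\gamma=\lambda-\kappa>0$. Let $R$ be the largest ratio $p(x)/p(u)$ over valid pieces at Hamming distance at most $\kappa+1$. For every $\eta\in[0,1]$,*

$$\mathbb E b_t\le 2n\exp\Big(-\frac{\gamma^2t}{8(\kappa+1)^2}\Big)+Rn^{\kappa+1}e^{-\gamma t}.$$

*(b) Let $\eta=1$ and $\lambda\ge1$. For every feasible constraint, the law $\tilde p$ of the output roll satisfies*

$$\mathrm{KL}\big(p(\cdot\mid x_F=a)\,\|\,\tilde p\big)\le\frac{n}{n+\lambda-1}\log\frac1{p(x_F=a)}.$$

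The proofs are in Appendices A.4 and A.5. For a delta-matroid and any fixed $\lambda>1$, a signal-to-noise ratio of order $\log(nR)$ therefore suffices.

## 4. Challenges for Samplers at the Threshold

Inpainting on a delta-matroid that is not a subcube operates exactly at $\lambda=\kappa$. Removing a wrong note can gain precisely as much as adding its replacement costs. Noise must break this tie, which has two consequences.

**Proposition 6.** *(a) Let $\eta=0$. If $x\in\mathcal S$ is a nearest valid point to $\Pi(x)$, possibly with ties, then $Z_t\to\Pi(x)$ with positive probability. Consequently, if $\kappa\ge\max\{\lambda,1\}$, some constraint in $\mathcal F$ is not repaired.*

*(b) Let $\eta=\lambda=1$, let $p$ be uniform on $\{(1,-1),(-1,1)\}$, and forbid the first note. Repair holds, but $\mathbb E b_t\ge t^{-1/2-o(1)}$.*

The proof is in Appendix A.6. By part (a), deterministic inpainting can repair every feasible constraint only on a subcube.

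Equation (2) suggests why any positive noise is enough. Old predictions are forgotten at rate $t^{-\rho}$, while the noise has size $t^{-1/2}$. The noise eventually dominates exactly when $\eta>0$.

## 5. Examples

Throughout this section, $\eta>0$.

**Fixed polyphony.** Suppose that the valid pieces are those with a prescribed number of notes in each frame. They are the bases of a partition matroid. Inpainting repairs every feasible key constraint, while FGG can leave a frame with too few notes.

**Forced continuations.** Suppose that there are two valid two-note phrases, B followed by C, and G followed by E. Forbidding C forces three further entries to change. The repair threshold is $\lambda=3$.

**Triads and modes.** Let $\mathcal S$ consist of the 24 major and minor triads on 12 pitch classes. We impose two of the scales used by Zhu et al.

| Allowed pitch classes | Repair holds exactly when | An invalid output below the threshold |
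|---|---|---|
| Dorian: D, E, F, G, A, B, C | $\lambda\ge1$ | {E, B} |
| Pentatonic: C, D, E, G, A | $\lambda\ge3$ | {G, D} |

The calculation is in Appendix A.7. If a piece consists of independent copies of this chord distribution, the sampler factorizes. Below the threshold, its probability of producing a valid piece then decays exponentially in the number of chords.

## 6. Limitations and Future Work

The characterization concerns continuous-time sampling run to zero noise. It does not describe a sampler with a few steps, or one that resamples earlier steps. Proposition 4 is qualitative, and its $\varepsilon_0$ depends on the instance. Margins above one lead to inputs unlike the training data, and our results for them assume the exact denoiser. Continuous supports remain open, as do the nonconvex rhythm constraints of Zhu et al.

## 7. Conclusion

Editing the prediction by a projection turns stochastic diffusion sampling into a local search, whose possible outputs can be listed exactly. On piano rolls, this search returns valid music for a whole hereditary family of constraints precisely when the margin pays for the changes needed to fix one wrong note. For inpainting with arbitrary feasible masks, this is the delta-matroid exchange axiom.

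## A. Proofs and Calculation Details

### A.1. Preliminary facts

We use the following standard properties of proximal maps (Moreau, 1965):

- $\Pi(x)=z$ if and only if $x-z\in\partial\psi(z)$. In particular, $\Pi^{-1}(z)$ is convex.
- $|\Pi(x)-\Pi(x')|^2\le\langle\Pi(x)-\Pi(x'),x-x'\rangle$. In particular, $\Pi$ is 1-Lipschitz.
- $\psi\circ\Pi$ is finite and continuous.

Since $m_t\in\operatorname{conv}\mathcal S$, both $k_t$ and $\psi(k_t)$ are bounded by deterministic constants. Also, on any path with $Z_t\to z$, the posterior mass outside $T(z)$ decays exponentially in $t$.

**Lemma 7.** *Let $\eta>0$. Let $Q,Q'$ be the path laws of (2) for bounded measurable prediction fields $k,k'$, and put $J=\int_0^\infty|k_t(Z_t)-k'_t(Z_t)|^2dt$. Then $Q$ and $Q'$ have the same null sets inside $\{J<\infty\}$. Moreover, for every $\theta>0$,*

$$\mathrm{TV}(Q,Q')\le Q(J\ge\theta)+\frac{\rho\sqrt\theta}{2\eta}.$$

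*Proof.* Let $Q^\theta$ use $k$ until the running integral defining $J$ reaches $\theta$, and $k'$ afterwards. It agrees with $Q$ on $\{J<\theta\}$.

Relative to $Q'$, it adds to the Brownian motion a drift whose squared integral is at most $\rho^2\theta/\eta^2$. Girsanov's theorem, with Novikov's condition, shows that $Q^\theta$ and $Q'$ are equivalent and that $\mathrm{KL}(Q^\theta\|Q')\le\rho^2\theta/(2\eta^2)$. Letting $\theta\to\infty$ gives the first claim. Pinsker's inequality gives the second. ∎

### A.2. Proof of Theorem 1

Call $z$ *critical* if $z=\Pi(m^*)$ for some $m^*\in\operatorname{conv}T(z)$. By (4), every point of $\mathcal L$ is critical.

**Step 1: There are finitely many critical points.** Suppose that $z=\Pi(m^*)$ and $z'=\Pi(m')$ are critical, with $m^*,m'\in\operatorname{conv}T$ and $T=T(z)=T(z')$. Each of $z,z'$ is equidistant from all points of $T$, so $\langle z-z',x\rangle$ is constant on $T$. Hence

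$$|z-z'|^2\le\langle z-z',m^*-m'\rangle=0.$$

Each subset of $\mathcal S$ therefore accounts for at most one critical point.

**Step 2: The sampler converges to a critical point.** Define

$$e(t,z)=-\frac1t\log\sum_xp(x)e^{-t|z-x|^2/2},\qquad \bar\psi_t=\rho t^{-\rho}\int_0^ts^{\rho-1}\psi(k_s)\,ds.$$

We have $e\ge0$, $\nabla e=z-m_t(z)$ and $\Delta e\le n$. Monotonicity of power means gives $\partial_te\le0$.

Write $m=m_t(Z_t)$. Jensen's inequality gives $\bar\psi_t\ge\psi(\bar Z_t)$. Since $m-k_t\in\partial\psi(k_t)$,

$$t\frac{d\bar\psi_t}{dt}=\rho\big(\psi(k_t)-\bar\psi_t\big)\le\rho\langle m-k_t,k_t-\bar Z_t\rangle.$$

By Itô's formula, the drift of $e(t,Z_t)+\bar\psi_t$ is therefore at most

$$\frac\rho t\Big(-|k_t-Z_t|^2+\langle m-k_t,N_t\rangle\Big)+\frac{\eta^2n}{2t^2}.$$

This process is bounded below, its martingale part is square integrable on $[1,\infty)$, and $\mathbb E|N_t|^2=n/t$. Taking expectations gives $\mathbb E\int_1^\infty|k_t-Z_t|^2dt/t<\infty$. Consequently,

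$$\int_1^\infty|k_t-\bar Z_t|^2\,\frac{dt}t<\infty\quad\text{almost surely}.\tag{5}$$

Suppose that $\bar Z_{t_j}\to z$ with $t_j\to\infty$. Since $t\,d\bar Z_t/dt=\rho(k_t-\bar Z_t)$, (5) implies that $\bar Z_t\to z$ uniformly on $[t_j,2t_j]$. It also supplies times in these intervals along which $k_t\to z$. Along those times $Z_t\to z$, so the denoiser has an accumulation point $m^*\in\operatorname{conv}T(z)$, and $\Pi(m^*)=z$.

Thus every limit point is critical. The limit set of the bounded continuous path $\bar Z$ is connected, so by Step 1 it is a single point. Since $N_t\to0$, the process $Z_t$ converges to that point.

**Step 3: A drift inequality at a critical point outside $\mathcal L$.** Fix such a point and translate it to the origin. Steps 3–5 show that $\mathbb P(Z_t\to0)=0$.

Put $T=T(0)$. On paths converging to zero, the predictions for $p$ and for $p(\cdot\mid T)$ differ by an exponentially decaying amount. By Lemma 7, we may assume that $\mathcal S=T$. All valid points then have the same norm $r$.

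Choose $m^*\in\operatorname{conv}T$ with $\Pi(m^*)=0$, and set

$$D=\{x\in T:\Pi(x)\ne0\},\qquad G=(T\setminus D)\cup\{m^*\}.$$

By (4), $D$ is nonempty. The sets $G$ and $D$ are disjoint, so $r>0$. Since $|x|\le r$ on $G$,

$$\delta:=\min_{x\in G,\ x'\in D}\big(r^2-\langle x,x'\rangle\big)>0.$$

Let $Y_t=tZ_t$. The posterior is proportional to $p(x)e^{\langle Y_t,x\rangle}$, and

$$dY_t=\big(\rho k_t+(1-\rho)Y_t/t\big)dt+\eta\,dB_t.$$

Define

$$\Gamma(y)=\log\sum_{x\in D}p(x\mid D)e^{\langle y,x\rangle},\qquad m^D=\nabla\Gamma(Y_t),\qquad v=\Delta\Gamma(Y_t)=r^2-|m^D|^2.$$

We claim that

$$\langle m^D-x,k_t\rangle\ge|k_t|^2\qquad(x\in G).\tag{6}$$

Put $\ell=\psi(k_t)-\psi(0)$. Every $x\in G$ lies in $\partial\psi(0)$, so $\langle x,k_t\rangle\le\ell$. Since $m-k_t\in\partial\psi(k_t)$, we also have $\langle m,k_t\rangle\ge\ell+|k_t|^2$. Now $m$ is a convex combination of $m^D$, with positive weight, and points of $G$. Hence $\langle m^D,k_t\rangle\ge\ell+|k_t|^2$, which proves (6).

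For $x\in G$, set $H^x_t=\Gamma(Y_t)-\langle Y_t,x\rangle$, and let $H_t=\min_{x\in G}H_t^x$. Convexity and $\Gamma(0)=0$ give $\langle m^D-x,Y_t\rangle\ge H_t^x$. Since $\rho\le1$, Itô's formula and (6) yield

$$dH_t^x\ge\Big(\rho|k_t|^2+\frac{\eta^2}2v+\frac{1-\rho}tH_t^x\Big)dt+\eta\langle m^D-x,dB_t\rangle.\tag{7}$$

**Step 4: A large value of $H$ leads to escape.** There are constants $h_0,c>0$ such that

$$H_t\ge h_0\quad\Longrightarrow\quad\rho|k_t|^2+\eta^2v/2\ge c.$$

Otherwise there would be a sequence of states with $H\to\infty$, $k\to0$ and $v\to0$. The first condition makes the posterior mass of $D$ tend to one. The third makes $m^D$ converge, along a subsequence, to some $x'\in D$, because $\operatorname{conv}D$ meets the sphere of radius $r$ only in $D$. Then $k\to\Pi(x')\ne0$, a contradiction.

Suppose that $H_t\ge h_0+h_1$. Until $H$ falls to $h_0$, (7) gives

$$H^x_{t+s}\ge h_0+h_1+cs+M_s^x,$$

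where $M^x$ is a continuous martingale starting at zero, with quadratic variation at most $4r^2s$. The exponential martingale inequality gives

$$\mathbb P\big(M_s^x\le-h_1-cs/2\text{ for some }s\big)\le e^{-ch_1/(4r^2)}.$$

Choose $h_1$ so that this is at most $1/(2|G|)$. With conditional probability at least $1/2$, we then have $H_{t+s}>h_0+cs/2$ for all $s$. Since $H\le2r|Y|$, this excludes $Z_t\to0$.

**Step 5: From every state, $H$ becomes large with a fixed probability.** Condition on the past at a time $t_0\ge1$. For $t>t_0$, let

$$\Sigma^2=\int_{t_0}^ts^{2\rho-2}ds.$$

This tends to infinity with $t$, because $2\rho-1=\eta^2>0$. Fix $A>0$ with $16r^2/(A\delta)^2\le1/(2|G|)$. Define a measure $\mathbb P'$ under which, on $[t_0,t]$,

$$dB_s=dB'_s+\frac A\Sigma s^{\rho-1}m^D\,ds$$

for a Brownian motion $B'$. The added drift has squared integral at most $A^2r^2$. Thus $\mathbb E(d\mathbb P'/d\mathbb P)^2\le e^{A^2r^2}$.

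Observe that $\langle m^D-x,m^D\rangle\ge\delta-v$ for $x\in G$. Take $t$ large enough that $A/\Sigma\le\eta/2$. As $s^{\rho-1}\le1$, the negative multiple of $v$ contributed by the added drift is absorbed by $\eta^2v/2$ in (7). Applying the integrating factor $s^{\rho-1}$ gives

$$t^{\rho-1}H_t^x\ge t_0^{\rho-1}H_{t_0}^x+\eta A\delta\Sigma+\eta\int_{t_0}^ts^{\rho-1}\langle m^D-x,dB'_s\rangle.$$

Under $\mathbb P'$, the last integral has mean zero and variance at most $4r^2\Sigma^2$. By Chebyshev's inequality, with $\mathbb P'$-probability at least $1/2$ it exceeds $-A\delta\Sigma/2$ for every $x\in G$. For large $t$, this event implies $H_t\ge h_0+h_1$. By Cauchy–Schwarz, its $\mathbb P$-probability is at least $e^{-A^2r^2}/4$.

Together with Step 4, this shows that

$$\mathbb P(Z_t\to0\mid\text{the past at }t_0)\le1-\tfrac18e^{-A^2r^2}$$

for every $t_0\ge1$. By Lévy's zero–one law, the left side converges to the indicator of $\{Z_t\to0\}$ as $t_0\to\infty$. That event therefore has probability zero. By Steps 1 and 2, the limit lies in $\mathcal L$ almost surely.

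**Step 6: Every local minimizer occurs.** Let $z\in\mathcal L$. By (4) and the convexity of $\Pi^{-1}(z)$, the map $\Pi$ sends all of $\operatorname{conv}T(z)$ to $z$. On any path with $Z_t\to z$, the guided prediction therefore converges to $z$ exponentially fast. This proves the assertion about $k_t$.

Finally, consider the sampler with constant prediction $k'\equiv z$. Its path is $z+N_t$, which converges to $z$ almost surely. We have just shown that $\{Z_t\to z\}\subseteq\{J<\infty\}$ for this pair of predictions. By Lemma 7, the event also has positive probability for the guided sampler. ∎

### A.3. Proofs of Theorem 2 and Corollary 3

On the cube, $T(z)$ consists of the valid pieces that maximize $\langle z,\cdot\rangle$. For a piece $x$, the projection $\Pi(x)$ equals $x_i$ on free entries, $\lambda a_i$ on violated entries, and $\max\{1,\lambda\}a_i$ on satisfied entries. Write $V(x)$ for the number of violations, and $d_U$ for Hamming distance on $U$.

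**The exchange step.** Suppose that $x\in\mathcal S$ violates a constraint in $\mathcal F$. Keep its satisfied entries and one violated entry, and apply the definition of $\kappa$ to this smaller constraint. We obtain $u\in\mathcal S$ such that:

> (E) $u$ differs from $x$ in at least one violated entry, in no satisfied entry, and in at most $\kappa+1$ entries altogether.

**Sufficiency.** Let $\lambda\ge\kappa$ and $z\in\mathcal L$. Choose $x\in T(z)$ with the fewest violations. By (4), $z=\Pi(x)$. If $V(x)>0$, then (E) gives a piece $u$ with fewer violations and

$$\langle z,u-x\rangle\ge2(\lambda-\kappa)\ge0.$$

Then $u\in T(z)$, a contradiction. Hence $V(x)=0$, and the output roll is $x$.

**Necessity.** Let $x\in\mathcal S$ violate only the entry $i$ of a feasible constraint. Let $d$ be the minimum of $d_U(x,u)$ over valid $u$ satisfying the constraint, and suppose that $d\ge1$. Put $z=\Pi(x)$. Its output roll is invalid. If $u\in\mathcal S$ violates $q$ entries of $F\setminus\{i\}$, then

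$$\tfrac12\langle z,x-u\rangle=d_U(x,u)+q\max\{1,\lambda\}-\lambda\mathbf 1\{u_i=a_i\}.\tag{8}$$

For $u\ne x$ there are three cases.

- If $u_i\ne a_i$, then (8) is positive.
- If $u_i=a_i$ and $q=0$, then (8) is at least $d-\lambda$.
- If $u_i=a_i$ and $q\ge1$, then (8) is nonnegative. Equality forces $u_U=x_U$ and $\lambda\ge1$, so $\Pi(u)=z$.

By (4), we conclude that

$$\lambda<d\ \Longrightarrow\ \Pi(x)\in\mathcal L,\qquad\qquad\lambda\le d\ \Longrightarrow\ x\in T(\Pi(x)).\tag{9}$$

If $\lambda<\kappa$, choose the constraint and $x$ so that $d=\kappa$. Theorem 1 then gives an invalid output with positive probability. This proves Theorem 2. ∎

**Corollary 3(a).** Suppose that $\kappa\le1$. Given $x,w\in\mathcal S$ and $i\in x\triangle w$, prescribe the values of $w$ at $i$ and wherever $x$ and $w$ agree. The definition of $\kappa$ gives the delta-matroid exchange.

Conversely, suppose that $x$ violates only $i$ and that $w$ satisfies the constraint. Every element of $x\triangle w$ other than $i$ is free, so the exchange axiom gives $\kappa\le1$.

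**Corollary 3(b).** Suppose that $\kappa\le1$. Given $x,w\in\mathcal S$ and $i\in x\setminus w$, forbid $i$ and all notes outside $x\cup w$. Since cardinalities agree, the repaired piece is $(x\setminus\{i\})\cup\{j\}$ with $j\in w\setminus x$. This is the basis exchange axiom. The converse follows as in (a).

**Corollary 3(c).** FGG repairs the family exactly when $\kappa=0$. In that case, repeated use of (E) flips the violated entries one at a time within $\mathcal S$, so overwriting preserves validity. Conversely, if overwriting preserves validity, then $\kappa=0$ by definition. For all feasible constraints, $\kappa=0$ says that any coordinate that is nonconstant on $\mathcal S$ can be flipped in any valid piece. This says that $\mathcal S$ is a subcube.

**Corollary 3(d).** Let $w$ minimize $V$ on $\mathcal S$. Given $z\in\mathcal L$, choose $x\in T(z)$ closest to $w$. If $V(x)>V(w)$, some entry $i$ is violated by $x$ and satisfied by $w$. Choose $j\in x\triangle w$ with $u=x\triangle\{i,j\}\in\mathcal S$.

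Flipping $i$ raises $\langle z,\cdot\rangle$ by $2\lambda$. A second flip lowers it by at most $2\lambda$. Thus $u\in T(z)$, and $u$ is closer to $w$, a contradiction.

The output is therefore within distance $V(w)$ of $\mathcal S$. Every roll satisfying the constraint is at least that far from $\mathcal S$. ∎

### A.4. Proof of Proposition 4

Let $P$ and $Q$ be the unguided and guided path laws for the exact denoiser. Under $Q$, the path converges to a point $x\in\mathcal S\cap K$. Hence $|\Pi(m)-m|\le|m-x|$ decays exponentially. Lemma 7 gives $Q\ll P$.

Choose $\theta$ with $\rho\sqrt\theta/(2\eta)=\zeta/2$, and let $\hat J=\int_0^\infty|(\hat m_t-m_t)(Z_t)|^2dt$. Markov's inequality gives $P(\hat J\ge\theta)\le\varepsilon(\hat m)/\theta$. By absolute continuity, a sufficiently small $\varepsilon_0$ ensures that $Q(\hat J\ge\theta)\le\zeta/2$. Since $\Pi$ is 1-Lipschitz, Lemma 7 proves the first claim.

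For inpainting, the limit equals the output roll. Corollary 3(a) thus gives $\mathcal L\subseteq\mathcal S$ for every feasible constraint on a delta-matroid. On any other support, the exact denoiser already fails. ∎

### A.5. Proof of Proposition 5

**(a)** By (2), the free entries of $\bar Z_t$ lie in $[-1,1]$, and $a_i\bar Z_{t,i}\ge\lambda$ on $F$. The event

$$\|N_t\|_\infty\le\frac{\gamma}{2(\kappa+1)}$$

fails with probability at most the first term of the stated bound.

Assign to each violating piece $x$ a piece $u$ as in (E). On this event,

$$\langle Z_t,u-x\rangle\ge2\gamma-2(\kappa+1)\|N_t\|_\infty\ge\gamma.$$

Thus $\mu_{t,Z_t}(x)\le Re^{-\gamma t}\mu_{t,Z_t}(u)$. Each $u$ is assigned to at most $n^{\kappa+1}$ pieces. Summing gives the second term.

**(b)** Put $Y_t=tZ_t$, so that $dY_t=k_t\,dt+dB_t$ and $Y_0=0$. Let $m^a$ be the denoiser of $p(\cdot\mid x_F=a)$, and extend $a$ by zero on $U$. Let $Q^a$ be the path law with prediction $m^a+(\lambda-1)a$.

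The free coordinates of $Q^a$ run the unguided sampler for the conditional distribution, so its output roll has that distribution. Its prediction agrees with the guided prediction on $F$. Girsanov's theorem and data processing bound the desired divergence by

$$I=\tfrac12\mathbb E_{Q^a}\int_0^\infty|m_U-m_U^a|^2dt.$$

Let $\Phi(y)\ge0$ be minus the logarithm of the probability of $\{x_F=a\}$ under weights $p(x)e^{\langle y,x\rangle}$. Then $\nabla\Phi=m-m^a$ and $\Delta\Phi=|m^a|^2-|m|^2$. Under $Q^a$, the drift of $\Phi(Y_t)$ is

$$-\tfrac12|m-m^a|^2+(\lambda-1)\langle m-m^a,a\rangle.$$

We have $\langle m-m^a,a\rangle\le-2b_t$ and $\frac12|m_U-m_U^a|^2\le2nb_t^2\le2nb_t$. The drift is therefore at most

$$-\Big(1+\frac{\lambda-1}n\Big)\frac12|m_U-m_U^a|^2.$$

Integrating and taking expectations gives $(1+(\lambda-1)/n)I\le\Phi(0)=-\log p(x_F=a)$. ∎

### A.6. Proof of Proposition 6

**(a)** We may assume that $|\mathcal S|\ge2$, and translate so that $\Pi(x)=0$. Then $|x'|\ge|x|$ for all $x'\in\mathcal S$. The process $W_s=sZ_{s^2}$ satisfies $dW_s/ds=k_{s^2}$ and $W_0=\xi$.

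Let $\epsilon=\frac14\min_{x'\ne x}|x'-x|$. If $s\ge1$ and $|W_s-x|\le\epsilon$, the posterior log-odds of $x'\neq x$ against $x$ are

$$\log\frac{p(x')}{p(x)}+s\langle W_s,x'-x\rangle-\frac{s^2}2\big(|x'|^2-|x|^2\big)\le\log\frac{p(x')}{p(x)}-\frac s4|x'-x|^2.$$

In this region, $|k_{s^2}|\le|m-x|\le Ce^{-cs}$ for constants $C,c>0$. Choose $s_0\ge1$ with $\int_{s_0}^\infty Ce^{-cs}ds<\epsilon/2$. Every trajectory with $|W_{s_0}-x|<\epsilon/2$ remains in the region, so $Z_t\to0$.

The flow map $\xi\mapsto W_{s_0}$ is a homeomorphism of $\mathbb R^n$, since the vector field is bounded and Lipschitz in $W$ on bounded time intervals. This set of trajectories therefore has positive probability. The final assertion follows from the second implication in (9), with $d=\kappa$.

**(b)** Repair follows from Corollary 3(a). Put $g_t=t(Z_{t,2}-Z_{t,1})$. For a standard Brownian motion $B'$,

$$dg_t=(1+\tanh g_t)\,dt+\sqrt2\,dB'_t,\qquad g_0=0.$$

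Itô's formula shows that $M_t=\log(1+e^{-2g_t})$ is a martingale, with mean $\log2$. Since $g_t\to+\infty$ almost surely, bounded convergence gives $\mathbb E[M_t;g_t\ge0]\to0$.

Also $g_t\ge\sqrt2B'_t$, so $M_t\le\log2+2\sqrt2|B'_t|$. For every $q>1$ and large $t$, Hölder's inequality yields

$$\tfrac12\le\mathbb E[M_t;g_t<0]\le C_q\sqrt t\;\mathbb P(g_t<0)^{1-1/q}.$$

On $\{g_t<0\}$ we have $b_t\ge1/2$. Since $q$ is arbitrary, the claim follows. ∎

### A.7. Calculation details for Section 5

For the Dorian scale, E major violates only G♯ and needs one free change. For the pentatonic scale, the only feasible triads are C major and A minor. G major violates only B and needs three free changes. The two failures follow from (9).

For sufficiency, let $\lambda\ge1$, $z\in\mathcal L$ and $x\in T(z)$. If a feasible triad $u$ has $d_U(x,u)\le\lambda V(x)$, then $u\in T(z)$. By (4), the output is $u$.

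In the Dorian scale, every note, every third and every perfect fifth lies in a feasible triad. The allowed part of any triad can therefore be completed with $d_U=V(x)$.

In the pentatonic scale, a triad with one violation contains an allowed note other than D. It shares that note with C major or A minor, which gives $d_U\le3$. With at least two violations, $d_U\le4\le3V(x)$. This proves both thresholds. ∎
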